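# An Odd-Cycle Test for Homogeneous Copositive NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemke's existence theorem for copositive matrices fails for continuous copositive functions homogeneous of degree one. We prescribe, by an undirected graph, the variables on which each component may depend. The theorem holds for all such functions if and only if the graph has no odd cycle of length at least three and no connected component with two loops. For problems with two blocks of variables, we also obtain an existence result under weak asymptotic inequalities, without homogeneity.

**AMS Classification.** 90C33, 91A43

Lemke's theorem ([8]; [3], Theorem 3.8.6) is the standard existence result for copositive linear complementarity problems. We write $f(\mathbf z)\ge \mathbf 0\ \ [\mathbf z]$ for the problem NCP($f$): $\mathbf z\ge \mathbf 0$, $f(\mathbf z)\ge \mathbf 0$, $\mathbf z^Tf(\mathbf z)=0$. Let $h:R^n_+\to R^n$ be continuous, homogeneous (of degree one, unless otherwise stated) and copositive, that is, $\mathbf z^Th(\mathbf z)\ge0$ on $R^n_+$. When $h$ is linear, the theorem asserts that NCP($h+\mathbf q$) is solvable under the assumption

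$$h(\mathbf z)\ge \mathbf 0\ \ [\mathbf z]\quad\text{implies}\quad \mathbf q^T\mathbf z\ge 0. \tag{H}$$

For nonlinear $h$, Gowda and Pang ([7], Theorem 2; see also [6], Theorem 7.1) reach the same conclusion if the last inequality is strict for $\mathbf z\neq\mathbf 0$, or if the vectors $\mathbf q$ giving a solvable problem form a closed set. Flores-Bazán and López ([5]) treat further classes, defined by asymptotic conditions, for which the solution set may be unbounded.

Bidard ([2]) shows by a two-dimensional example that (H) alone is not sufficient. He then proves an existence result, again under strict inequalities, for a problem in which the variables form two blocks and the inequalities attached to each block involve the other block only. His counterexample does not have that form. We therefore ask: *for which patterns of dependence between the variables is (H) sufficient?* Theorem 2 gives the answer for all undirected patterns. The Corollary shows that the two-block problem needs neither of its strict inequalities, and replaces its homogeneity assumption by an asymptotic condition.

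Let $\|\mathbf z\|=\sum_i|z_i|$, and let $\mathbf u\gg\mathbf 0$ mean that all components of $\mathbf u$ are positive. The only result we use without proof is Theorem 1 of [2], earlier forms of which are due to Eaves ([4]) and Smith ([10]).

**Lemma 1** *Let $f:R^n_+\to R^n$ be continuous and $\mathbf u\gg\mathbf 0$. If NCP($f$) is unsolvable, there are scalars $\lambda_k>0$ and vectors $\mathbf z_k\ne\mathbf 0$ such that $\|\mathbf z_k\|\to\infty$ and*

$$f(\mathbf z_k)+\lambda_k\mathbf u\ge\mathbf 0\quad[\mathbf z_k]. \tag{1}$$

Call $h$ *pairwise copositive* if

$$\mathbf z^Th(\mathbf z')+\mathbf z'^Th(\mathbf z)\ge0\qquad\text{for all }\mathbf z,\mathbf z'\ge\mathbf 0. \tag{2}$$

This property allows us to compare two terms of the sequence (1). Testing a limit direction against a fixed approximate solution is a known device: it appears in the analysis of ray termination in Lemke's algorithm ([3]) and in the asymptotic approach of [5], to which the next theorem is close. The interest of (2) is that it involves no asymptotic function and, as we shall see, can be forced by the pattern of dependence.

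**Theorem 1** *Let $h:R^n_+\to R^n$ be continuous and pairwise copositive, $f=h+\mathbf q$ and $\mathbf u\gg\mathbf 0$. Let $\lambda_k>0$ and $\mathbf z_k\neq\mathbf 0$ satisfy (1), with $\|\mathbf z_k\|\to\infty$. Then $\lambda_k\le\max_i(-q_i/u_i)$, and every cluster point $\bar{\mathbf z}$ of $\mathbf z_k/\|\mathbf z_k\|$ satisfies $\mathbf q^T\bar{\mathbf z}<0$.*

*If, moreover, $h$ is homogeneous and (H) holds, no such sequence exists and NCP($f$) has a solution.*

**Proof.** Taking $\mathbf z'=\mathbf z$ in (2) shows that $h$ is copositive. Hence $(\mathbf q+\lambda_k\mathbf u)^T\mathbf z_k\le0$, so that $q_i+\lambda_ku_i\le 0$ for some $i$. This is the bound on $\lambda_k$.

Pass to a subsequence along which $\mathbf z_k/\|\mathbf z_k\|\to\bar{\mathbf z}$ and all the $\mathbf z_k$ have the same support. Then $\mathbf z_l^T(h(\mathbf z_k)+\mathbf q+\lambda_k\mathbf u)=0$ for all $k$ and $l$. Adding the equality obtained by exchanging $k$ and $l$, and using (2), we get

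$$(\mathbf q+\lambda_k\mathbf u)^T\mathbf z_l+(\mathbf q+\lambda_l\mathbf u)^T\mathbf z_k\le0. \tag{3}$$

Keep $k$ fixed, divide by $\|\mathbf z_l\|$ and let $l\to\infty$. Since $\lambda_l$ is bounded, the result is $\mathbf q^T\bar{\mathbf z}\le-\lambda_k\mathbf u^T\bar{\mathbf z}<0$.

If $h$ is homogeneous, normalizing (1) and passing to the limit gives $h(\bar{\mathbf z})\ge\mathbf 0\ \ [\bar{\mathbf z}]$, which contradicts (H). Lemma 1 then yields a solution. ■

The counterexamples below rest on an estimate for chains of variables. For $s,t\ge0$, put

$$\psi(s,t)=\frac{(s-t)^2}{2(s+t)},\qquad P(s,t)=\frac{s^2}{s+t},\qquad Q(s,t)=\frac{s^2}{s+t}+\frac{s^3}{(s+t)^2},$$

with the value zero at the origin. These functions are continuous, homogeneous and nonnegative, and

$$\psi(s,t)\le|s-t|/2,\qquad P(s,t)\le s,\qquad Q(s,t)\le 2s. \tag{4}$$

**Lemma 2** *Let $r\ge1$, let $a_0,\dots,a_r,b_1,\dots,b_r$ be positive, and set*

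$$E=\sum_{i=1}^{r}b_i\,\psi(a_i,a_{i-1})+\sum_{i=1}^{r-1}a_i\,\psi(b_{i+1},b_i).$$

*Let $(\alpha,\beta)$ be either $(a_0,b_1)$ or $(a_r,b_r)$, and let $\delta$ be the greatest of the numbers $|a_i/\alpha-1|$ and $|b_i/\beta-1|$. Then*

$$E\ge\frac{\alpha\beta}{14r^2}\,\min(\delta,1/2)^2. \tag{5}$$

**Proof.** Read the list $a_0/\alpha,\ b_1/\beta,\ a_1/\alpha,\dots,b_r/\beta,\ a_r/\alpha$ from the chosen end, and call its terms $s_0,\dots,s_{2r}$. Then $s_0=s_1=1$ and

$$E=\alpha\beta\sum_{j=1}^{2r-1}s_j\,\psi(s_{j+1},s_{j-1}).$$

Let $\eta=\min(\delta,1/2)$, which we may suppose positive. Every index is reached from $0$ or $1$ in at most $r$ steps of length two. There is therefore a least $j$ such that $\Delta=|s_{j+1}-s_{j-1}|\ge\eta/r$. By minimality, $s_{j-1}$ and $s_j$ lie in $[1/2,3/2]$. The $j$th term of the sum is thus at least $\Delta^2/(4(3+\Delta))$. This expression increases with $\Delta$ and, as $\eta/r\le1/2$, it is at least $\eta^2/(14r^2)$. ■

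Let $G$ be an undirected graph on $\{1,\dots,n\}$, in which a vertex may carry a loop. A *$G$-function* is a continuous, homogeneous and copositive function $h:R^n_+\to R^n$ such that each $h_i$ depends only on the variables $z_j$ with $j$ adjacent to $i$. In particular, $h_i$ may depend on $z_i$ only if $i$ carries a loop.

**Theorem 2** *The following properties of $G$ are equivalent:*

*(a) for every $G$-function $h$ and every $\mathbf q$ satisfying (H), NCP($h+\mathbf q$) has a solution;*

*(b) every $G$-function is pairwise copositive;*

*(c) $G$ has no odd cycle of length at least three, and each of its connected components has at most one loop.*

*If (c) fails, (a) already fails for a $G$-function whose components are rational functions, extended by continuity to the boundary of $R^n_+$.*

**Proof.** By Theorem 1, (b) implies (a).

*(c) implies (b).* The restriction of $h$ to a connected component is copositive, as one sees by setting the other variables to zero. The left-hand side of (2) is a sum over the components. We may therefore suppose $G$ connected.

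Apart from its possible loop, $G$ is bipartite. Write accordingly $\mathbf z=(\mathbf x,\mathbf y)$, with the loop, if any, at the vertex of $x_1$. Then $h(\mathbf z)=(g(x_1,\mathbf y),f(\mathbf x))$, where only $g_1$ may depend on the argument $x_1$. Copositivity at $(t\mathbf x,\mathbf y)$ gives, after division by $t>0$,

$$\mathbf x^Tg(tx_1,\mathbf y)+\mathbf y^Tf(\mathbf x)\ge0 .$$

If $x_1>0$, then $tx_1$ takes all positive values. If $x_1=0$, then $\mathbf x^Tg(s,\mathbf y)$ does not depend on $s$. In both cases, using continuity at $s=0$,

$$\mathbf x^Tg(s,\mathbf y)+\mathbf y^Tf(\mathbf x)\ge0\qquad\text{for all }s\ge0. \tag{6}$$

Inequality (2) is the sum of (6) at $(\mathbf x,x_1',\mathbf y')$ and at $(\mathbf x',x_1,\mathbf y)$.

*(a) implies (c).* If (c) fails, $G$ contains an odd cycle of length at least three, or a path whose two distinct ends carry loops. It suffices to find a counterexample on that subgraph, since it extends to $G$ with $h_i=0$ and $q_i=0$ at the other vertices.

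For a path with one edge, we use a simplified form of the example in [2]: $h(\mathbf z)=(z_1,-P(z_1,z_2))$ and $\mathbf q=(-1,0)$. Here $\mathbf z^Th(\mathbf z)=z_1P(z_1,z_2)\ge0$. Inequality $h_2\ge0$ forces $z_1=0$, so (H) holds and the NCP has no solution.

In the remaining cases, take $r\ge 1$ and a path whose successive vertices carry the variables $a_0,b_1,a_1,\dots,b_r,a_r$. Consider the NCP

$$\begin{aligned}
b_1+L-1&\ge0 &&[a_0]\\
a_i-a_{i-1}+\psi(a_i,a_{i-1})-3&\ge0 &&[b_i]\qquad 1\le i\le r\\
b_{i+1}-b_i+\psi(b_{i+1},b_i)&\ge0 &&[a_i]\qquad 1\le i\le r-1\\
-b_r-M+1&\ge0 &&[a_r]
\end{aligned} \tag{7}$$

The constant terms form $\mathbf q$ and the other terms form $h$. With $\varepsilon=10^{-5}r^{-2}$, the functions $L$ and $M$ are chosen as follows.

- *Case A: a cycle with $2r+1$ edges.* Join $a_0$ to $a_r$, and take $L=\varepsilon Q(b_1,a_r)$, $M=\varepsilon P(b_r,a_0)$.
- *Case B: two loops joined by a path with $2r$ edges.* Put the loops at $a_0$ and $a_r$, and take $L=-\varepsilon P(b_1,a_0)$, $M=-\varepsilon Q(b_r,a_r)$.
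- *Case C: two loops joined by a path with $2r+1$ edges.* Join a new vertex $w$ to $a_0$ and put the loops at $w$ and $a_r$. Add to (7) the condition $w-1\ge0\ \ [w]$, and take $L=\psi(b_1,w)$, $M=\varepsilon P(b_r,a_r)$.

In each case, $h$ is continuous and homogeneous and has the required pattern of dependence. Three properties remain to be checked.

*Step 1: $h$ is copositive.* By continuity, we may suppose all variables positive. The linear terms of (7) cancel in $\mathbf z^Th(\mathbf z)$, which leaves

$$\mathbf z^Th(\mathbf z)=\begin{cases}
E+\varepsilon a_0Q(b_1,a_r)-\varepsilon a_rP(b_r,a_0)&\text{in case A,}\\
E+\varepsilon a_rQ(b_r,a_r)-\varepsilon a_0P(b_1,a_0)&\text{in case B,}\\
E+a_0\psi(b_1,w)+w^2-\varepsilon a_rP(b_r,a_r)&\text{in case C.}
\end{cases} \tag{8}$$

Apply Lemma 2 with $(\alpha,\beta)=(a_r,b_r)$ in cases A and C, and $(\alpha,\beta)=(a_0,b_1)$ in case B. By (4), the term subtracted in (8) is at most $\varepsilon\alpha\beta$. If $\delta\ge1/2$, it is dominated by $E\ge\alpha\beta/(56r^2)$. Suppose then that $\delta<1/2$.

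In cases A and B, put $\tau=\beta/(\alpha+\beta)$. The ratios $a_i/\alpha$, $b_j/\beta$ and $(a_k+b_j)/(\alpha+\beta)$ all lie in $[1-\delta,1+\delta]$. For any indices $i,j,k$, we therefore have

$$1-4\delta\le\frac{(1-\delta)^3}{1+\delta}\le\frac{a_iP(b_j,a_k)}{\alpha\beta\tau}\le\frac{(1+\delta)^3}{1-\delta}\le1+12\delta$$

and

$$a_i\,(Q-P)(b_j,a_k)\ge\frac{(1-\delta)^4}{(1+\delta)^2}\,\alpha\beta\tau^2\ge\frac{\alpha\beta\tau^2}{36}.$$

Together with (5), this gives

$$\frac{\mathbf z^Th(\mathbf z)}{\alpha\beta}\ge\frac{\delta^2}{14r^2}-16\,\varepsilon\delta\tau+\frac{\varepsilon\tau^2}{36}.$$

This quadratic form in $(\delta,\tau)$ is nonnegative, because its discriminant $\varepsilon\,(256\varepsilon-1/(126r^2))$ is negative.

In case C, we have $a_0\ge\alpha/2$ and $b_1\ge\beta/2$, and the term subtracted is $\varepsilon\alpha\beta^2/(\alpha+\beta)\le\varepsilon\min(\beta^2,\alpha\beta)$. If $w\ge b_1/2$, it is dominated by $w^2\ge\beta^2/16$. If $w<b_1/2$, then $\psi(b_1,w)\ge b_1/12$, and it is dominated by $a_0\psi(b_1,w)\ge\alpha\beta/48$.

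*Step 2: (H) holds.* By (4), the number $s-t+\psi(s,t)$ has the sign of $s-t$, and $|M|\le2\varepsilon b_r$. Let $h(\mathbf z)\ge\mathbf 0\ \ [\mathbf z]$. Then $a_0\le\dots\le a_r$, $b_1\le\dots\le b_r$ and $(1-2\varepsilon)b_r\le0$, so all the $b_i$ vanish. In case C, complementarity also gives $w^2=0$. Hence $\mathbf q^T\mathbf z=a_r-a_0\ge0$.

*Step 3: there is no solution.* By (4), a solution of (7) would satisfy

$$a_r-a_0\ge2,\qquad b_1\le b_r,\qquad b_r+M\le1\le b_1+L. \tag{9}$$

In cases A and B, the last two inequalities imply $b_r\le2$ and $b_1>0$. Thus $0<b_r\le a_r-a_0$. With $t=b_r/(a_r+b_r)\in(0,1)$, we obtain

$$Q(b_r,a_r)=b_r(t+t^2)<\frac{b_r\,t}{1-t}=\frac{b_r^2}{a_r}\le P(b_r,a_0).$$

The functions $s\mapsto s+\varepsilon Q(s,a_r)$ and $s\mapsto s-\varepsilon P(s,a_0)$ are increasing, the second because $0\le\partial P/\partial s\le1$. Therefore

$$\begin{aligned}
b_1+L&\le b_r+\varepsilon Q(b_r,a_r)<b_r+M&&\text{in case A,}\\
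b_1+L&\le b_r-\varepsilon P(b_r,a_0)<b_r+M&&\text{in case B,}
\end{aligned}$$

and (9) is contradicted.

In case C, complementarity imposes $w=1$. Inequality $b_r+\varepsilon P(b_r,a_r)\le1$ gives $b_r<1$, hence $b_1<1$. By (4), $b_1+L\le(1+b_1)/2<1$, which also contradicts (9). ■

If $G$ has no loop, the solutions of NCP($h+\mathbf q$) are the Nash equilibria of a network game in which player $i$ chooses an activity level $z_i\ge0$ and pays $z_i(h_i(\mathbf z)+q_i)$. Assumption (H) then guarantees an equilibrium for all $G$-functions exactly when the network is bipartite. Neary ([9]) finds the same dividing line for a different class of games, those with binary actions and strategic substitutes. In our setting the obstacle is purely nonlinear, since Lemke's theorem holds on every graph.

The obstacle is also specific to degree one. Let $G$ have no loop, and replace degree one by a degree $p>0$, $p\ne1$, in the definition of a $G$-function. For $i\ne j$, copositivity at $\mathbf e_i+t\mathbf e_j$ reads $t^ph_i(\mathbf e_j)+t\,h_j(\mathbf e_i)\ge0$ for all $t>0$, whence $h_j(\mathbf e_i)\ge0$. As $h_i(\mathbf e_i)=0$, every unit vector solves NCP($h$). Assumption (H) then forces $\mathbf q\ge\mathbf 0$, and $\mathbf z=\mathbf 0$ is a solution.

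We now return to the two-block problem, for which Theorem 1 can be used without homogeneity. The asymptotic cone $X^\infty$ of a set $X$ consists of the limits of sequences $t_k\mathbf x_k$ with $\mathbf x_k\in X$, $t_k>0$ and $t_k\to0$.

**Corollary** *Let $f:R^n_+\to R^m$ and $g:R^m_+\to R^n$ be continuous, with*

$$\mathbf x^Tg(\mathbf y)+\mathbf y^Tf(\mathbf x)\ge0\qquad\text{for all }\mathbf x\ge\mathbf 0,\ \mathbf y\ge\mathbf 0. \tag{10}$$

*Given $\mathbf c\in R^m$ and $\mathbf d\in R^n$, choose $\mathbf c'\ll\min(\mathbf c,\mathbf 0)$ and $\mathbf d'\ll\min(\mathbf d,\mathbf 0)$, the minima being componentwise, and put*

$$X=\{\mathbf x\ge\mathbf 0;\ f(\mathbf x)\ge\mathbf c'\},\qquad Y=\{\mathbf y\ge\mathbf 0;\ g(\mathbf y)\ge\mathbf d'\}.$$

*If $\mathbf d^T\mathbf x\le0$ on $X^\infty$ and $\mathbf c^T\mathbf y\le0$ on $Y^\infty$, the following NCP has a solution:*

$$f(\mathbf x)\ge\mathbf c\quad[\mathbf y],\qquad g(\mathbf y)\ge\mathbf d\quad[\mathbf x]. \tag{11}$$

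**Proof.** Let $h(\mathbf x,\mathbf y)=(g(\mathbf y),f(\mathbf x))$, $\mathbf q=(-\mathbf d,-\mathbf c)$ and $\mathbf u=(\mathbf d-\mathbf d',\mathbf c-\mathbf c')\gg\mathbf 0$. Adding (10) at $(\mathbf x,\mathbf y')$ and at $(\mathbf x',\mathbf y)$ shows that $h$ is pairwise copositive.

Suppose (11) unsolvable, and take $\mathbf z_k=(\mathbf x_k,\mathbf y_k)$ and $\lambda_k$ from Lemma 1. Since $\mathbf q+\mathbf u\gg\mathbf 0$, Theorem 1 gives $\lambda_k<1$, so that $\mathbf x_k\in X$ and $\mathbf y_k\in Y$. A cluster point $\bar{\mathbf z}$ of $\mathbf z_k/\|\mathbf z_k\|$ thus belongs to $X^\infty\times Y^\infty$ and satisfies $\mathbf q^T\bar{\mathbf z}\ge0$. This contradicts Theorem 1. ■

If $f$ is homogeneous, then $f\ge\mathbf 0$ on $X^\infty$. If $\mathbf c\le\mathbf 0$, the condition on $Y^\infty$ holds automatically. Under these two assumptions and (10), problem (11) is therefore solvable as soon as

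$$\{\mathbf x\ge\mathbf 0,\ f(\mathbf x)\ge\mathbf 0\}\quad\text{implies}\quad\mathbf d^T\mathbf x\le0. \tag{12}$$

Bidard's result ([1]; [2], Corollary 2) requires $\mathbf c\ll\mathbf 0$ and a strict inequality in (12) for $\mathbf x\ne\mathbf 0$. The newly admitted value $\mathbf c=\mathbf 0$ gives a nonlinear Farkas lemma: for continuous $f$ and $g$ satisfying (10), with $f$ homogeneous, (12) implies that $g(\mathbf y)\ge\mathbf d$ has a nonnegative solution. The classical lemma is the case $f(\mathbf x)=\mathbf A\mathbf x$, $g(\mathbf y)=-\mathbf A^T\mathbf y$.

These boundary cases are not covered by the closedness condition of [7]. The homogeneous functions $f(\mathbf x)=(x_1,-P(x_1,x_2))$ and $g(\mathbf y)=(y_2,0)$ satisfy (10). For $\mathbf d=\mathbf 0$ and $\mathbf c=(1,-t)$, problem (11) has the solution $\mathbf x=(1,1/t)$, $\mathbf y=\mathbf 0$ when $t>0$, and no solution when $t=0$. The solvable right-hand sides thus need not form a closed set, even on a bipartite graph.

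Finally, Theorem 2 tells when the procedure described at the end of [2] is guaranteed to reach an exact solution. After a change of variables, each step of that procedure solves the variational inequality for $h+\mathbf q$ on $\{\mathbf z\ge\mathbf 0;\ \|\mathbf z\|\le\rho\}$, with $\rho$ tending to infinity. A solution of that inequality satisfies (1) with $\mathbf u=(1,\dots,1)$ and a multiplier $\lambda\ge0$, which can be positive only if $\|\mathbf z\|=\rho$. If $G$ satisfies (c), $h$ is a $G$-function and (H) holds, Theorem 1 shows that $\lambda=0$ for all sufficiently large $\rho$. The procedure then returns a solution of the NCP after finitely many steps. On every other graph, there is a $G$-function and a vector $\mathbf q$ satisfying (H) for which it never does.
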